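# Query by Committee is Rate-Optimal for Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Query by Committee (QBC) is a Bayesian active learning algorithm that requests a label whenever two posterior samples disagree. Its classical guarantee requires noise-free labels and a class of finite VC dimension, so it does not cover Gaussian Process (GP) classifiers. We determine the optimal exponent of the Bayes risk for active GP classification under Matérn priors on the torus, for every smoothness $\nu$ and every dimension $d\ge2$, and we show that QBC attains it. Let $s=\min(\nu,1)$. With probit or logistic noise, the risk after $n$ labels has exponent $\nu/(2\nu+d-s)$. Without noise, the exponent is $\min\{\nu/(d-s),\,1+2/d\}$. Smoothness therefore stops helping beyond $\nu=d+1-2/d$, where the risk becomes dominated by small undiscovered components of a class. For $\nu\ne1$, the upper and lower bounds match up to constants if the labels are noisy or $\nu<d-1$. In all other cases they match up to a factor $n^{o(1)}$.

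## 1 Introduction

Query by Committee (QBC) [1, 2] is one of the oldest algorithms for active learning. It reads a stream of unlabeled points and pays for a label only when two classifiers drawn from the posterior disagree. Freund, Seung, Shamir and Tishby [2] showed that its error decays exponentially in the number of labels under three conditions: the labels are noise-free, the class has finite VC dimension, and the expected information gained from each query is bounded below. They verified the last condition for halfspaces.

Gaussian Processes (GPs) [3] are a standard choice of prior when the decision boundary is not linear, and QBC has been implemented with kernels [4, 5]. However, the class then has infinite VC dimension. Under the usual probit and logistic likelihoods, a label near the boundary is also nearly a fair coin, so the information per query vanishes as learning proceeds. The noisy analysis of Tosh and Dasgupta [5] gives consistency, and rates in terms of a shrinkage coefficient, for finite classes. The Bayesian bounds of [6] also concern finite classes. To our knowledge, neither the rate of QBC nor the best possible rate was known for GP classification.

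Two other lines of work come close. Korostelev [7] and Castro and Nowak [8] found minimax rates when the boundary is the graph of a single Hölder function, using algorithms built around that structure. The zero set of a GP has unknown topology, and we show that this can change the rate. GP level set estimation [9, 10, 11] allows general topology, but it assumes real-valued observations, which keep the posterior Gaussian and reveal the magnitude of the latent function.

We make three contributions. First, we bound the risk of any policy whose query density is comparable to the posterior disagreement (Theorem 1). This covers noisy labels for all $\nu$, and noise-free labels for $\nu<d-1$. Second, we give a criterion for noise-free QBC that is valid for any prior (Proposition 1), and we verify it for all $\nu>1$ through the geometry of Gaussian zero sets (Proposition 2). Finally, we prove matching lower bounds for all adaptive policies (Theorem 2). Table 1 lists the resulting rates.

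## 2 Problem Formulation

Inputs are uniformly distributed on the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, with $d\ge2$, and $|A|$ denotes the volume of a set $A$. A latent function $f$ defines the target classifier $\chi_f=\mathbf 1\{f>0\}$. At step $n$, a policy chooses $x_n\in\mathcal X$ using the past observations and independent randomness. It then receives a label $y_n\in\{0,1\}$.

**Assumption 1 (labels).** The labels are either *noise-free*, $y_n=\chi_f(x_n)$, or *noisy*. In the noisy case, given $f$, $x_n$ and the past, $y_n=1$ with probability $\Lambda(f(x_n))$. Here $\Lambda(t)=F(t/\tau)$, where $\tau>0$ is fixed and $F$ is the standard normal or logistic distribution function.

**Assumption 2 (prior).** The function $f$ is a centered GP with the periodic Matérn-type kernel
$$k(x,x')=\sum_{j\in\mathbb Z^d}\lambda_j\cos(2\pi j\cdot(x-x')),\qquad \lambda_j=\lambda_{-j}\asymp(1+|j|)^{-2\nu-d},\qquad\sum_j\lambda_j=1,$$
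where $\nu>0$.

We write $\mathbb P_n$ and $\mathbb E_n$ for the posterior after $n$ labels, and we set
$$\pi_n(u)=\mathbb P_n(f(u)>0),\qquad v_n=\pi_n(1-\pi_n).$$
The posterior majority vote minimizes the expected disagreement with $\chi_f$. We measure a policy by the resulting *Bayes risk*
$$\mathcal E_n=\mathbb E\int_{\mathcal X}\min(\pi_n,1-\pi_n)\le2\,\mathbb E\int_{\mathcal X}v_n .$$

Our bounds use the exponents
$$s=\min(\nu,1),\qquad\rho=\frac{d-s}{\nu},\qquad(m,\gamma)=\begin{cases}(2+\rho,\,1)&\text{for noisy labels,}\\(\rho,\,2)&\text{for noise-free labels.}\end{cases}\tag{1}$$
Positive constants $c,C$ may depend on the prior, the noise model and the constants in Assumption 3 below, but not on $n$. A *dyadic* number is one of the form $2^{-j}$ with $j\ge0$ an integer.

## 3 Gaussian Process Priors and Posteriors

### 3.1 Standard Properties

We can write $f=\xi_0+f_0$, where the constant Fourier mode $\xi_0$ is a nondegenerate Gaussian variable independent of $f_0$. For non-integer $a<\nu$, the Hölder norm $\|f\|_{C^a}$ is finite and has Gaussian tails, by the theorems of Kolmogorov and Fernique [12]. For $\nu>1$, the gradient $\nabla f(x)$ has a bounded density.

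The posterior is not Gaussian, but the likelihood is log-concave. Let $Z$ be an affine function of finitely many values of $f$. Then $Z$ is log-concave under $\mathbb P_n$, and the Brascamp–Lieb inequality [13] gives
$$\operatorname{Var}_nZ\le\operatorname{Var}Z.\tag{2}$$
Borell's lemma [14, Theorem 2.4.6] states that $(\mathbb E_n|Z|^L)^{1/L}\le CL\,\mathbb E_n|Z|$ for $L\ge1$. Write $\|Z\|_n=(\mathbb E_nZ^2)^{1/2}$. The Hölder and Paley–Zygmund inequalities then give
$$\mathbb E_n\big[|Z|\;\big|\;A\big]\le CL\|Z\|_n\ \text{ if }\mathbb P_n(A)\ge2^{-L-1},\qquad\mathbb E_n\min(|Z|,1)\ge c\min(\|Z\|_n,1).\tag{3}$$

### 3.2 Local Inducing Points and Independent Bumps

Wilson et al. [15] split a posterior sample into a part determined by inducing variables and a remainder drawn from the prior. Vakili et al. [16] analyzed posterior sampling with such a splitting, carrying the approximation as an additive error in the posterior standard deviation. We use a local form of this device, in the analysis only. By (2), the error bound in part (a) below remains valid after any sequence of labels.

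**Lemma 1.** *Let $\ell$ be dyadic.*

*(a) Every cube $Q$ of side $\ell$ contains $q=(\lfloor\nu\rfloor+1)^d$ points $z_i$ such that, for each $u\in Q$, some coefficients $a_i(u)$ satisfy $\operatorname{Var}\big(f(u)-\sum_ia_i(u)f(z_i)\big)\le C\ell^{2\nu}$.*

*(b) For any translate of the grid of side $\ell$, the prior can be realized as*
$$f=\bar f+c_*\ell^\nu\sum_j\xi_j\psi_j .$$
*Here $c_*>0$ is a constant, and the $\xi_j$ are i.i.d. standard normal and independent of $\bar f$. The function $\psi_j$ takes values in $[0,1]$ and is supported inside the $j$-th cube. It equals $1$ on the core of that cube, the concentric cube of side $\ell/2$.*

The cores of the $2^d$ grids translated by vectors in $\{0,\ell/2\}^d$ cover $\mathcal X$. Centering a cube at $x$ in part (b) also shows that
$$\operatorname{Var}\big(f(x)\mid f(y):|y-x|\ge t\big)\ge ct^{2\nu},\qquad 0<t\le1/2.\tag{4}$$

### 3.3 Size of the Decision Boundary

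Let $J(\ell,\delta)$ be the number of dyadic cubes $Q$ of side $\ell$ with $\inf_Q|f|\le\delta$.

**Lemma 2.** *For $\nu\neq1$ and all $\delta>0$,*
$$\mathbb E\,|\{|f|\le\delta\}|^2\le C\delta^2,\qquad\mathbb E\,J(\ell,\delta)^2\le C\ell^{-2d}(\delta+\ell^s)^2.$$
*For $\nu=1$, the same holds with $s$ replaced by any number in $(0,1)$.*

Both lemmas are proved in Appendix A.

## 4 Query by Committee using Gaussian Process Models

To choose $x_{n+1}$, QBC draws a uniform point $x$ and two independent posterior samples $f',f''$. It queries $x$ if $\chi_{f'}(x)\ne\chi_{f''}(x)$, and otherwise it repeats with fresh draws. The probability of disagreement at $x$ is $2v_n(x)$, so the query has density
$$v_n(x)\Big/\int_{\mathcal X}v_n .$$
This is well defined, because $v_n>0$ at every point not yet queried. The rule is that of [2] without modification. It does not use the label budget and has no parameters beyond the Bayesian model.

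## 5 Risk Analysis of QBC

We first analyze a family of policies that contains QBC. We then treat noise-free labels with smooth priors, which need a different argument, and finish with the lower bounds. The proofs are in Appendix B.

### 5.1 Risk Bounds Based on the Quality of the Committee

**Assumption 3 (quality of the committee).** Given the history, $x_{n+1}$ has density proportional to a function $w_n$ satisfying
$$c\,v_n^\beta\le w_n\le C\,v_n^\alpha,$$
for fixed $0<\alpha\le1\le\beta$.

QBC satisfies this with $\alpha=\beta=1$. So does a committee of any fixed size that queries whenever its vote is not unanimous. Other exponents allow an approximate posterior to misjudge small probabilities by a polynomial amount.

**Theorem 1.** *Let Assumptions 1–3 hold with $\alpha(m+2)>\beta+\gamma$, and let $\nu\ne1$. Then*
$$\mathcal E_n\le Cn^{-1/m}.$$
*For $\nu=1$, the statement holds with $s$ in (1) replaced by any number in $(0,1)$.*

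For QBC with noisy labels, the condition always holds. For QBC with noise-free labels, it reads $\rho>1$, which is equivalent to $\nu<d-1$.

### 5.2 Risk Bounds Based on Partitions

For a finite measurable partition $\mathcal P$ of $\mathcal X$, let $\operatorname{cut}(f,\mathcal P)$ be the total volume of the cells on which $\chi_f$ is not constant. Let $D(f,g)=\{\chi_f\ne\chi_g\}$. The next result shows that QBC is fast if each function $g$ comes with a small partition that resolves any $f$ to within a fraction of its distance from $g$.

**Proposition 1.** *Consider noise-free labels and any prior on continuous functions. Let $\epsilon\ge0$ be a measurable functional. Suppose that every $g$ has a partition $\mathcal P_g$ with at most $N$ cells such that*
$$\operatorname{cut}(f,\mathcal P_g)\le\tfrac14|D(f,g)|+\epsilon(f)+\epsilon(g)\quad\text{for all }f.\tag{5}$$
*Then QBC, stopped if $\int v_n=0$, satisfies $\mathcal E_n\le16\,\mathbb E\,\epsilon(f)+2e^{-n/(4N)}$.*

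**Proposition 2.** *Let Assumption 2 hold with $\nu>1$, and put $r=\min\{\nu/(d-1),\,1+2/d\}$. For every $\kappa>0$ and all large $N$, condition (5) can be met with $\mathbb E\,\epsilon(f)\le N^{-r+\kappa}$.*

The partitions combine thin curved layers along the zero set of $g$ with cubes elsewhere. The cubes resolve components of $\{f>0\}$ or $\{f<0\}$ that have no counterpart in $g$.

### 5.3 Lower Bounds and Optimal Rates

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every policy and all $n\ge1$.*

*(a) $\mathcal E_n\ge cn^{-1/m}$.*

*(b) If the labels are noise-free and $\nu>2$, then $\mathcal E_n\ge cn^{-1-2/d}$.*

*(c) If the labels are noisy and the queries are independent of $f$, then $\mathcal E_n\ge cn^{-\nu/(2\nu+d)}$.*

Combining the upper and lower bounds gives our main result.

**Theorem 3.** *Under Assumptions 1 and 2, the risk of QBC and the smallest risk over all policies both have the order given in Table 1.*

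| Labels | Smoothness | Rate | Tight up to |
|---|---|---|---|
| Noisy | all $\nu$ | $n^{-\nu/(2\nu+d-s)}$ | constants |
| Noise-free | $\nu<d-1$ | $n^{-\nu/(d-s)}$ | constants |
| Noise-free | $d-1\le\nu\le d+1-2/d$ | $n^{-\nu/(d-1)}$ | $n^{o(1)}$ |
| Noise-free | $\nu>d+1-2/d$ | $n^{-1-2/d}$ | $n^{o(1)}$ |

*Table 1: Optimal Bayes risk after $n$ labels. At $\nu=1$, the rates are tight up to $n^{o(1)}$.*

*Proof.* The lower bounds are Theorem 2(a) and (b); note that $d+1-2/d\ge2$. Theorem 1 gives the upper bounds in the first two rows and at $\nu=1$. All other cases have $\nu>1$ and follow from Propositions 1 and 2 with $N=\lfloor n/\log^2n\rfloor$. ∎

By Theorem 2(c), QBC with noisy labels is polynomially faster than every non-adaptive design.

## 6 Discussion

QBC attains the optimal exponent for GP classification at every smoothness, with or without label noise. For $\nu>1$, the exponents in the first three rows of Table 1 agree with those for a single Hölder graph [7, 8], with error measured by volume. The last row has no counterpart in that model. It quantifies the missed-cluster effect observed in practice [17]: a noise-free label gives no sign that $f$ is close to zero, so a small component must be found by search. The proof of Theorem 2(b) applies equally to the periodic squared exponential kernel. The exponential decay of [2] is therefore impossible even for that analytic prior.

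Our results concern the expected error under a correctly specified prior. The saturation comes from rare events, so guarantees at a fixed confidence level may have different exponents. We have also counted only labels, and have not bounded the number of unlabeled points or the cost of posterior sampling. Removing the $n^{o(1)}$ factors and treating domains with a boundary remain open.

## Appendix A: Complements on the Prior

### A.1 Proof of Lemma 1

(a) Use tensor Lagrange interpolation with $\lfloor\nu\rfloor+1$ equally spaced nodes per axis. It reproduces polynomials of degree $\lfloor\nu\rfloor$ and has bounded coefficients. By Taylor's theorem, its error on $e^{2\pi\mathrm i\,j\cdot u}$ is at most $C\min(1,\ell|j|)^{\lfloor\nu\rfloor+1}$. The variance of the error on $f$ is thus at most
$$C\sum_j\lambda_j\min(1,\ell|j|)^{2\lfloor\nu\rfloor+2}\le C\ell^{2\nu}.$$

(b) Let the $\psi_j$ be rescaled translates of one smooth bump. Their supports are disjoint, so
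$$\Big\|\sum_ja_j\psi_j\Big\|_{H^t}^2\le C\ell^{d-2t}\sum_ja_j^2$$
for integer $t\ge0$. Interpolation extends this to real $t\ge0$. The norm of the reproducing kernel Hilbert space of $k$ is equivalent to that of $H^{\nu+d/2}$. For small $c_*$, the map $a\mapsto c_*\ell^\nu\sum_ja_j\psi_j$ is therefore a contraction into this space. Hence $k-c_*^2\ell^{2\nu}\sum_j\psi_j\otimes\psi_j$ is positive semidefinite, and we take it as the covariance of $\bar f$. ∎

### A.2 Proof of Lemma 2

Write $f(u)=f_1(u)+\langle\xi,\phi(u)\rangle$. Here $\xi\in\mathbb R^{2d+1}$ is standard normal and independent of $f_1$, and $\phi$ lists the scaled modes $1$, $\cos2\pi u_i$ and $\sin2\pi u_i$. The first coordinate of $\phi$ is a positive constant, and $|\phi(u)-\phi(x)|\ge c|u-x|$. So $\phi(u)$ and $\phi(x)$ span a parallelogram of area at least $c|u-x|$. Summing Gaussian measures over the shells $i\le|\xi|<i+1$ gives
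$$\mathbb P\big(|f(u)|\le t(1+|\xi|),\ |f(x)|\le t'(1+|\xi|)\;\big|\;f_1\big)\le\frac{Ctt'}{|u-x|}.$$
The corresponding bound for one point is $Ct$. Since $1/|u-x|$ is integrable for $d\ge2$, the first claim follows.

If $\inf_Q|f|\le\delta$, then $|f|\le t_Q(1+|\xi|)$ at the center of $Q$, where $t_Q=\delta+\operatorname{osc}_Qf_1+C\ell$. The increments of $f_1$ have standard deviation at most $C|u-x|^s$, with any $s<1$ when $\nu=1$. Dudley's bound and Gaussian concentration give $\mathbb E\,t_Q^2\le C(\delta+\ell^s)^2$. Summing over pairs of cubes,
$$\mathbb E\,J^2\le C\ell^{-d}(\delta+\ell^s)+C\ell^{-2d}(\delta+\ell^s)^2.$$
The second term dominates, because $\ell^{s-d}\ge1$. ∎

## Appendix B: Detailed Proofs

We prove Theorem 1, Proposition 1, Proposition 2 and Theorem 2, in that order. Both upper bounds track an integrated uncertainty that is a supermartingale, as in [11].

### B.1 Proof of Theorem 1

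By decreasing $\alpha$ slightly, we may assume $\alpha<1$. The hypotheses imply $m>1$. Let $\Psi_n$ be the integral over $\mathcal X$ of the binary entropy of $\pi_n$. Fix $n$ and put
$$U=\int v_n^\alpha,\qquad W=\int w_n,\qquad G=\Psi_n-\mathbb E_n\Psi_{n+1}.$$
Then $\Psi_n\le CU$, $W\le CU$ and $\mathcal E_n\le C\,\mathbb E\Psi_n$. Let $I(u,x)$ be the posterior mutual information between $\chi_f(u)$ and a new label at $x$. We have
$$GW=\iint w_n(x)\,I(u,x)\,du\,dx.\tag{6}$$

**Levels of uncertainty.** For $p=2^{-L}$ with integer $L\ge2$, and for dyadic $\Delta$, define
$$S_{p,\Delta}=\big\{u:\ p/2<v_n(u)\le p,\quad\Delta/2<\min(1,\|f(u)\|_n)\le\Delta\big\}.$$
These sets partition $\{v_n>0\}$. Fix one of them, $S$, and a point $u\in S$. By (2), $f(u)$ has posterior standard deviation at most $\Delta$.

Both $A=\{f(u)>0\}$ and $A^c$ have posterior probability at least $p/2$. On one of them, $|f(u)-\mathbb E_nf(u)|\ge|\mathbb E_nf(u)|$. So (3) gives $\|f(u)\|_n\le CL\Delta$. With $\delta=2CL\Delta$, Markov's inequality gives
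$$\mathbb P_n(|f(u)|\le\delta)\ge3/4.$$

Let $\eta=c_1\Delta/L$, with a small constant $c_1$ fixed below. Choose a dyadic $\ell\asymp\eta^{1/\nu}$ for which the variance in Lemma 1(a) is at most $\eta^2$. Set
$$Y_{p,\Delta}=\mathbb E_n\left[\frac{|\{|f|\le\delta\}|}{\delta}+\frac{J(\ell,\delta)}{\ell^{-d}(\delta+\ell^s)}\right].$$
Lemma 2 and Jensen's inequality give $\mathbb E\,Y_{p,\Delta}^2\le C$. The bound $\mathbb P_n(|f(u)|\le\delta)\ge3/4$ on $S$ implies
$$|S|\le L^C\Delta\,Y_{p,\Delta}.\tag{7}$$
It also implies that $S$ meets at most $\frac43\mathbb E_nJ(\ell,\delta)\le L^C\Delta^{-\rho}Y_{p,\Delta}$ cubes of side $\ell$. Here we used $\rho\ge d/\nu-1$.

**Clusters.** Consider one such cube, with inducing points $z_1,\dots,z_q$. By Lemma 1(a) and (2), each $f(u)$ in the cube is within distance $\eta$, in $L^2(\mathbb P_n)$, of the span of $1,f(z_1),\dots,f(z_q)$. The ball of radius $CL\Delta$ in this span is covered by $L^C$ balls of radius $\eta$.

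Hence $S$ splits into at most $L^C\Delta^{-\rho}Y_{p,\Delta}$ measurable *clusters* $T$ with two properties. First, $\|f(u)-f(x)\|_n\le4\eta$ for $u,x\in T$. Second, either $\pi_n\le1/2$ throughout $T$ or $\pi_n>1/2$ throughout $T$. We claim that
$$\iint_{T\times T}I(u,x)\,du\,dx\ge c\,p^\gamma\Delta^{m-\rho}|T|^2.\tag{8}$$

*Noisy labels.* For $u,x\in T$ and $A=\{f(u)>0\}$, let
$$b=\mathbb E_n[\Lambda(f(x))\mid A]-\mathbb E_n[\Lambda(f(x))\mid A^c].$$
The function $\Lambda(t)-1/2$ is Lipschitz, has the sign of $t$, and has absolute value at least $c\min(|t|,1)$. Replacing $f(x)$ by $f(u)$ and using both parts of (3), we obtain
$$b\ge\mathbb E_n|\Lambda(f(u))-1/2|-CL\eta\ge c\Delta,$$
provided $c_1$ is small. Pinsker's inequality gives $I(u,x)\ge2v_n(u)b^2\ge cp\Delta^2$.

*Noise-free labels.* Suppose that $|T|>0$ and $\pi_n\le1/2$ on $T$. The other case is symmetric. Fix $u_0\in T$. By (3), for every $u\in T$,
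$$\operatorname{Cov}_n\big(\chi_f(u),f(u_0)\big)\ge v_n(u)\big(\mathbb E_n|f(u)|-CL\eta\big)\ge cp\Delta.$$
Let $Z$ be the average of $\chi_f$ over $T$. Since $\operatorname{Var}_nf(u_0)\le\Delta^2$, the Cauchy–Schwarz inequality gives $\operatorname{Var}_nZ\ge cp^2$. Also $\mathbb E_nZ\le2p$.

Write $\operatorname{kl}$ for the relative entropy between Bernoulli laws. By data processing,
$$I(u,x)\ge\operatorname{kl}\big(\mathbb E_n[\chi_f(u)\chi_f(x)],\ \pi_n(u)\pi_n(x)\big).$$
The function $\operatorname{kl}$ is jointly convex, and $\operatorname{kl}(y,z)\ge(y-z)^2/(2y)$ for $y\ge z$. So the average of $I$ over $T\times T$ is at least
$$\operatorname{kl}\big(\mathbb E_nZ^2,(\mathbb E_nZ)^2\big)\ge\frac{(\operatorname{Var}_nZ)^2}{2(\operatorname{Var}_nZ+4p^2)}\ge cp^2.$$
This proves (8).

Now insert (8) into (6), use $w_n\ge cp^\beta$ on $S$, and apply Cauchy–Schwarz over the clusters. The result is
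$$|S_{p,\Delta}|^2\le L^Cp^{-\beta-\gamma}\Delta^{-m}\,GW\,Y_{p,\Delta}.\tag{9}$$

**Summing the levels.** Put $\sigma=(\beta+\gamma)/(m+2)<\alpha$. Fix $\theta>0$ and let $\Delta_p=\theta p^{-\sigma}$. The deterministic weights
$$a_{p,\Delta}=L^Cp^{\alpha-\sigma}\min\big\{\Delta/\Delta_p,\ (\Delta_p/\Delta)^{m/2}\big\}$$
have a sum that is bounded uniformly in $\theta$. So $Y_\theta=\sum a_{p,\Delta}Y_{p,\Delta}$ satisfies $\mathbb E\,Y_\theta^2\le C$. Using (7) for $\Delta\le\Delta_p$ and (9) otherwise,
$$U\le\sum_{p,\Delta}p^\alpha|S_{p,\Delta}|\le\theta Y_\theta+C\sqrt{GW\theta^{-m}Y_\theta}.$$
Since $W\le CU$ and $\Psi_n\le CU$, it follows that
$$\Psi_n\le CY_\theta\,(\theta+G\theta^{-m}).\tag{10}$$

**Upper bound on the risk.** Take any $\theta_0>0$ with $\theta_0^{m+1}\ge\mathbb EG$, and let $\theta_j=2^j\theta_0$. Apply (10) at the first $j\ge0$ for which $G\le\theta_j^{m+1}$. By Markov's inequality, this index equals $j$ with probability at most $2^{-(j-1)(m+1)}$. Since $m>1$, Cauchy–Schwarz gives
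$$\mathbb E\Psi_n\le C\sum_{j\ge0}\theta_j\,2^{-(j-1)(m+1)/2}\le C\theta_0.$$
Hence $\mathbb E\Psi_n-\mathbb E\Psi_{n+1}=\mathbb EG\ge c(\mathbb E\Psi_n)^{m+1}$. By convexity, $(\mathbb E\Psi_n)^{-m}$ increases by at least $cm$ at each step. Thus $\mathbb E\Psi_n\le Cn^{-1/m}$. ∎

### B.2 Proof of Proposition 1

Let $H_n=\int v_n$ and $G=H_n-\mathbb E_nH_{n+1}$. Let $\Sigma$ be the posterior covariance operator of $\chi_f$ on $L^2(\mathcal X)$, whose trace is $H_n$. A label at $x$ reduces $v_n(u)$ by $\Sigma(u,x)^2/v_n(x)$ in expectation. QBC draws $x$ with density $v_n/H_n$, so
$$GH_n=\|\Sigma\|_{\mathrm{HS}}^2.$$

Fix $g$, and let $P$ be the orthogonal projection onto the functions that are constant on the cells of $\mathcal P_g$. As in the information ratio bound of [18], we compare trace and Hilbert–Schmidt norm through the rank:
$$H_n=\operatorname{tr}(\Sigma P)+\operatorname{tr}(\Sigma(I-P))\le\sqrt{NGH_n}+\mathbb E_n\|(I-P)\chi_f\|^2.$$
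We have $\|(I-P)\chi_f\|^2\le\operatorname{cut}(f,\mathcal P_g)$. Apply (5), and then average over an independent posterior sample $g$. Since $\mathbb E_n|D(f,g)|=2H_n$,
$$H_n/2\le\sqrt{NGH_n}+2\,\mathbb E_n\epsilon(f)\le H_n/4+NG+2\,\mathbb E_n\epsilon(f).$$
Write $\bar\epsilon=\mathbb E\,\epsilon(f)$. Taking expectations gives
$$\mathbb EH_{n+1}-8\bar\epsilon\le\Big(1-\frac1{4N}\Big)(\mathbb EH_n-8\bar\epsilon).$$
Iterate this inequality and use $\mathcal E_n\le2\,\mathbb EH_n$. ∎

### B.3 Proof of Proposition 2

**Notation.** Fix a small $\iota>0$, and set
$$a=\min(\nu,d+1)-\iota,\qquad b=\min(a,2).$$
We take $\iota$ small enough that $a$ and $\nu-\iota$ are non-integers greater than $1$, that $\lceil\nu-\iota\rceil=\lceil\nu\rceil$, and that $a>2$ when $\nu>2$.

Let $h$ be a sufficiently small dyadic number, and let $K$ be the power of two in $[h^{-\iota},2h^{-\iota})$. Multiplicative constants may now depend on $\iota$. We write $A\lesssim B$ if $A\le K^{C'}B$ for all small $h$, with an exponent $C'$ that does not depend on $\iota$. We will establish (5) with
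$$\#\mathcal P_g\lesssim h^{1-d},\qquad\mathbb E\,\epsilon(f)\lesssim h^{(d-1)r}.\tag{11}$$
The proposition follows by taking $\iota$ small, and then $h$ as small as the budget of $N$ cells allows.

For a dyadic cube $Q$ with side $R$ and center $z_Q$, let $Q^*$ be the concentric cube of side $16dR$. Fix a dyadic $\delta_0\le1/(32d)$, and consider sides in $[h,\delta_0]$. We call a function $f$:

- *clear* at $Q$ if it has no zero in $Q^*$;
- *regular* at $Q$ if it is not clear and $|\nabla f(z_Q)|\ge K^2R^{b-1}$;
- *singular* at $Q$ otherwise.

Let $R(\delta)$ be the largest dyadic number not exceeding $(\delta h^{d-1})^{1/d}$. For dyadic $\delta\ge h$, it lies in $[h,\delta]$. Finally, let
$$\mu_f(M)=\min\big(|M\cap\{f>0\}|,\ |M\cap\{f<0\}|\big).$$

**Step 1: Typical functions.** Let $\mathcal G$ be the set of functions $f$ with the following properties.

- **(G1)** $\|f\|_{C^{\nu-\iota}}\le K$.
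- **(G2)** Take any axis-parallel line through a point of $(h/2)\mathbb Z^d$, and any dyadic $\ell\ge h/2$. Among the points of the line whose varying coordinate is in $\ell\mathbb Z$, at most $K^6$ satisfy $|f|\le K^4\ell^\nu$.
- **(G3)** If $\nu\le2$, then every dyadic cube $M$ of side $\delta\in[h,\delta_0]$ satisfies, with $R=R(\delta)$,
$$|M\cap\{|f|\le K^4R^\nu\}|\le\frac{\mu_f(M)}{2K}+B_M,\qquad B_M:=K^{7d+2}R^d.$$

We show that $\mathbb P(f\notin\mathcal G)$ is smaller than every power of $h$. For (G1) this follows from Section 3.1. Properties (G2) and (G3) each involve polynomially many conditions in $1/h$, so it suffices to treat one condition at a time.

For (G2), we use the moment method of local nondeterminism [19]. Let $Z$ count the qualifying points in one half of the line. By (4) and successive conditioning, points with indices $j_1<\dots<j_K$ all qualify with probability at most
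$$\prod_{i=2}^KCK^4(j_i-j_{i-1})^{-\nu}.$$
Since $\nu>1$, summation gives $\mathbb E\binom ZK\le\ell^{-1}(CK^4)^K$. As $\binom zK\ge(z/K)^K$ for $z\ge K$, we get $\mathbb P(Z\ge K^6/2)\le\ell^{-1}(2C/K)^K$.

For (G3), apply Lemma 1(b) with $\ell=K^7R$, which is less than $1$ for small $\iota$. Condition on $\bar f$. On a core, $f(u)$ is Gaussian with standard deviation $c_*\ell^\nu\ge c_*K^7R^\nu$. Let $z$ be the ratio of its mean to its standard deviation. If $|z|\le K$, we use that the normal tail beyond $|z|$ is at least $(1+|z|)^{-1}$ times the normal density at $z$. If $|z|>K$, we bound the density directly. For either sign, this gives
$$\mathbb P\big(|f(u)|\le K^4R^\nu\mid\bar f\big)\le CK^{-2}\,\mathbb P\big(\pm f(u)>0\mid\bar f\big)+e^{-K^2/4}.$$

Consider the volume $V$ of any one of the sets $\{|f|\le K^4R^\nu\}$, $\{f>0\}$ and $\{f<0\}$ inside the intersection of $M$ with the cores. Given $\bar f$, it is a sum of independent variables with values in $[0,\ell^d]$. Chernoff's bound shows that, outside an event of probability $2e^{-K}$,
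$$\tfrac12\mathbb E[V\mid\bar f]-K\ell^d\le V\le2\,\mathbb E[V\mid\bar f]+K\ell^d.$$
Combining these bounds and summing over the $2^d$ translated grids, the left side of (G3) is at most $CK^{-2}\mu_f(M)+CK\ell^d$. This implies (G3).

We set $\epsilon(f)=1$ for $f\notin\mathcal G$, and we use the trivial partition for $g\notin\mathcal G$. From now on, $f,g\in\mathcal G$.

**Step 2: Counting cubes.** Suppose that $g$ is regular at a cube $Q$ of side $R$. By (G1), on any fixed dilate of $Q$,
$$|\nabla g-\nabla g(z_Q)|\le C|\nabla g(z_Q)|/K.\tag{12}$$
So $g$ has a zero within distance $CR$ of $z_Q$, on the axis-parallel line through $z_Q$ in the direction of the largest partial derivative.

Any $R$-separated set of zeros on such a line has $\lesssim1$ elements. To see this, group the zeros into disjoint blocks of $\lceil\nu\rceil$ consecutive elements. Suppose that a block spans an interval of length in $[\ell,2\ell)$, with $\ell\ge R$ dyadic. By Rolle's theorem, every derivative of $g$ along the line of order less than $\lceil\nu\rceil$ vanishes somewhere in this interval. So (G1) gives $|g|\le CK\ell^{\nu-\iota}\le K^4\ell^\nu$ throughout it. The interval contains a point of $\ell\mathbb Z$, so (G2) allows at most $K^6$ blocks for each of the $O(\log(1/h))$ values of $\ell$.

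There are $dR^{1-d}$ such lines. Hence $g$ is regular at $\lesssim R^{1-d}$ cubes of side $R$.

If $\nu\le2$ and $g$ is singular at $Q$, then
$$|g|\le CK^2R^a\le K^4(R/2)^\nu\quad\text{on }Q^*.\tag{13}$$
By (G2) with $\ell=R/2$, there are also $\lesssim R^{1-d}$ singular cubes in this case.

**Step 3: The partition.** We first divide $\mathcal X$ into cubes, which we call *tiles*.

If $\nu>2$, all tiles have side $R(1)$.

If $\nu\le2$, start from the grid of side $\delta_0$, and repeatedly subdivide every cube of side greater than $h$ at which $g$ is not clear. The resulting leaves at which $g$ is not clear have side $h$, and each is a tile. A clear leaf of side $\delta$ is divided into tiles of side $R(\delta)$. By Step 2, applied to their parents, there are $\lesssim\delta^{1-d}$ leaves of side $\delta$.

In both cases there are $\lesssim h^{1-d}$ tiles. Divide each tile $Q$, of side $R$, into $K^d$ equal subcubes.

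Some tiles are refined further. Suppose that $g$ is regular at $Q$. Let $i$ maximize $|\partial_ig(z_Q)|$, and let $Q_i$ be the projection of $Q$ along the $i$-th axis. Suppose also that the zeros of $g$ in the part of $Q^*$ above $Q_i$ form the graph of a function $\varphi_g$ on all of $Q_i$. We then cut $Q$ into columns whose bases have side $h/K$. We also cut it into layers, along the surfaces
$$u_i-\varphi_g(u_{-i})=\pm h^a(1+1/K)^j,\qquad j\ge0.$$
Such a tile has $\lesssim(R/h)^{d-1}$ cells. By Step 2, the resulting partition $\mathcal P_g$ has $\lesssim h^{1-d}$ cells.

**Step 4: Nonsingular tiles.** Define
$$\omega_f(Q)=\big(K/|\nabla f(z_Q)|\big)^{\max(1,a-1)}$$
if $f$ is regular at $Q$, and $\omega_f(Q)=0$ otherwise. Write $D=D(f,g)$. We claim that if neither $f$ nor $g$ is singular at a tile $Q$ of side $R$, then the cells in $Q$ that are cut by $f$ have total volume at most
$$\frac CK|D\cap Q^*|+Ch^aR^{d-1}\big(\omega_f(Q)+\omega_g(Q)\big).\tag{14}$$

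We may assume that $f$ has a zero in $Q$, so it is regular at $Q$. By (12), $\chi_f$ agrees on $Q^*$ with the indicator of a halfspace whose boundary meets $Q$, except in a slab of width $CR/K$. The cut subcubes therefore have volume at most $CR^d/K$. This proves (14) when $|D\cap Q^*|\ge c_0R^d$, for any fixed $c_0=c_0(d)>0$.

Suppose instead that $|D\cap Q^*|<c_0R^d$. Both signs of $f$ occupy volume at least $cR^d$ in $Q^*$. For small $c_0$, the function $g$ thus cannot be clear, so it is regular. Its halfspace differs from that of $f$ in volume at most $2c_0R^d$ within $Q^*$. By compactness, we can choose $c_0$ so that the two unit normals are within $1/(4\sqrt d)$ of each other and both hyperplanes pass within distance $R$ of $Q$.

It follows that $\partial_if$ and $\partial_ig$ have the same sign on $Q^*$. Their absolute values are at least $1/(2\sqrt d)$ times the respective gradient norms at $z_Q$. Both functions change sign along each segment of $Q^*$ above a point of $Q_i$. So both zero sets are graphs over $Q_i$, and $Q$ has been cut into columns and layers. The difference $\varphi=\varphi_f-\varphi_g$ satisfies
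$$\int_{Q_i}|\varphi|\le|D\cap Q^*|.$$

Next we bound the smoothness of the graphs. Let $\zeta=|\nabla f(z_Q)|$ and $t=(\zeta/K)^{1/(b-1)}$, so that $KR\le t\le C$. Consider the function $y\mapsto f(z_Q+ty)/(\zeta t)$ on the rescaled $Q^*$. Its $C^a$ norm is bounded, and its $i$-th partial derivative is bounded away from zero. By the implicit function theorem, its zero graph has bounded $C^a$ norm. Scaling back, the Hölder seminorm of order $a$ satisfies
$$[\varphi_f]_a\le Ct^{1-a}=C\omega_f(Q).$$
The same holds for $g$. Put $\Gamma=\omega_f(Q)+\omega_g(Q)$, and note that $\Gamma\ge c$.

Let $A\subset Q_i$ be a dyadic cube of side $h$. On $A$, the function $\varphi$ is within $C\Gamma h^a$ of a polynomial $P$ of degree $\lfloor a\rfloor$. By equivalence of norms on polynomials,
$$\sup_A|P|+h\sup_A|\nabla P|\le\frac C{|A|}\int_A|P|.$$
In a column with base $B\subset A$, a cell can be cut only if its layer meets the interval $[\inf_B\varphi,\sup_B\varphi]$. These layers have total thickness at most
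$$\operatorname{osc}_B\varphi+\frac2K\sup_B|\varphi|+4h^a\le\frac{C}{K|A|}\int_A|\varphi|+C\Gamma h^a.$$
Summing over the columns proves (14).

We now bound the additive term in expectation. Regularity implies $|f(z_Q)|\le CR|\nabla f(z_Q)|$. Integrating first over the constant mode $\xi_0$,
$$\mathbb E[\omega_f(Q);\mathcal G]\lesssim R\;\mathbb E|\nabla f(z_Q)|^{1-\max(1,a-1)}\lesssim R.$$
The last expectation is finite because $a<d+2$. Define $\epsilon_1(f)=Ch^a\sum_QR_Q^{d-1}\omega_f(Q)$, where the sum is over all dyadic cubes with side $R_Q\in[h,\delta_0]$. Then
$$\mathbb E[\epsilon_1(f);\mathcal G]\lesssim h^a\lesssim h^{(d-1)r},$$
since $(d-1)r\le\min(\nu,d+1)$.

**Step 5: Singular tiles when $\nu>2$.** Let $\epsilon_2(f)$ be the volume of the cubes of side $R=R(1)$ at which $f$ is singular. At such a cube, $|\nabla f(z_Q)|\lesssim R$ and $|f(z_Q)|\lesssim R^2$. Hence
$$\mathbb E[\epsilon_2(f);\mathcal G]\lesssim R^{d+2}\le h^{(d-1)(1+2/d)}.$$
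The tiles not covered by Step 4 have volume at most $\epsilon_2(f)+\epsilon_2(g)$. In this case we set $\epsilon_3=0$.

**Step 6: Singular tiles when $\nu\le2$.** Here $(d-1)r=\nu$. Let $\epsilon_2(f)$ be the volume of the cubes of side $h$ at which $f$ is singular. By (13), $\mathbb E[\epsilon_2(f);\mathcal G]\lesssim h^\nu$. The term $\epsilon_2(f)+\epsilon_2(g)$ accounts for the singular tiles among the leaves at which $g$ is not clear.

It remains to treat the clear leaves. For any dyadic cube $M$ of side $\delta\in[h,\delta_0]$, put $R=R(\delta)$. Let $S_f(M)$ be the union of the subcubes of side $R$ at which $f$ is singular. By (13) and (G3),
$$|S_f(M)|\le\frac{\mu_f(M^*)}K+B_M\mathbf 1_{\mathcal A_M}(f),\tag{15}$$
where $\mathcal A_M$ is the event that $S_f(M)\ne\emptyset$ and $\mu_f(M^*)<2KB_M$. If $M$ is a clear leaf for $g$, then $g$ is clear at every tile in $M$. Moreover $g$ has constant sign on $M^*$, so $\mu_f(M^*)\le|D\cap M^*|$.

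We bound the probability of $\mathcal A_M\cap\mathcal G$. On this event, the existence of a singular subcube and (G1) give
$$|\nabla f(z_M)|\lesssim\delta^{\nu-1},\qquad\sup_M|f|\lesssim\delta^\nu.$$
By symmetry, suppose that $|M^*\cap\{f>0\}|<2KB_M\lesssim R^d$.

Let $u\in M$ have $f(u)=t>0$. By (G1), $f$ is positive on the half of the ball around $u$ that lies in the direction of $\nabla f(u)$, up to radius $\min\{\delta,c(t/K)^{1/a}\}$. This half-ball lies in $M^*$, so its radius is $\lesssim R$. Hence either $t\lesssim R^\nu$, or $\delta\lesssim R$, which again gives $t\lesssim R^\nu$. Also $\sup_Mf\ge-K^4R^\nu$ by (13). We conclude that $|\sup_Mf|\lesssim R^\nu$.

Given $f_0$, this confines $\xi_0$ to an interval of length $\lesssim R^\nu$. The condition on the gradient depends only on $f_0$. Therefore
$$\mathbb P(\mathcal A_M\cap\mathcal G)\lesssim R^\nu\delta^{d(\nu-1)}.$$
Define $\epsilon_3(f)=\sum_MB_M\mathbf 1_{\mathcal A_M}(f)$, with the sum over all dyadic cubes of side in $[h,\delta_0]$. Then
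$$\mathbb E[\epsilon_3(f);\mathcal G]\lesssim\max_{h\le\delta\le1}\ \delta^{d(\nu-2)}(\delta h^{d-1})^{(d+\nu)/d}.$$
The expression is a power of $\delta$, so the maximum is attained at an endpoint. At $\delta=h$ it equals $h^{\nu+d(\nu-1)}\le h^\nu$. At $\delta=1$ it equals $h^{(d-1)(d+\nu)/d}$, which is at most $h^\nu$ because $d(d-1)\ge2\ge\nu$.

**Step 7: Conclusion.** For cubes of a given side, the dilates $Q^*$ have bounded overlap, and only $O(\log(1/h))$ sides occur. The terms involving $D$ in (14) and (15) therefore sum to at most
$$CK^{-1}\log(1/h)\,|D|\le|D|/4.$$
Thus (5) and (11) hold with $\epsilon=\epsilon_1+\epsilon_2+\epsilon_3$ on $\mathcal G$. ∎

### B.4 Proof of Theorem 2

**A one-dimensional inequality.** Let $Z$ have density proportional to $e^{-V}$, where $1\le V''\le2$. For every $\eta>0$,
$$\mathbb P(|Z|\le1)\le C_\eta\min\{\mathbb P(Z>0),\mathbb P(Z\le0)\}+\eta\,\mathbb P(|Z|\le3).\tag{16}$$
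To prove this, assume by symmetry that the mode $z$ is nonnegative. If $z>3$, then $V(t)-V(t+2)\ge2(z-3)$ for $|t|\le1$. So the last term of (16) suffices once $z$ exceeds some $z_\eta$. If $z\le z_\eta$, the density is at least $(2\pi)^{-1/2}e^{-(t-z)^2}$. Both signs then have probability bounded below, and the first term suffices.

**Parts (a) and (c).** Fix a small dyadic $\ell$ and put $\delta=c_*\ell^\nu$. Consider the $2^d$ translated grids of side $\ell$. Call a cube *heavy* if it receives more than $\tau^2/\delta^2$ of the $n$ queries, with $\tau=0$ for noise-free labels. Let $B$ be the union of the heavy cubes of all the grids. The number of these cubes is at most
$$n_{\mathrm{hv}}=Cn\delta^{m-\rho}.$$

Fix one grid, realize $f$ as in Lemma 1(b), and condition on $\bar f$ and the history. The likelihood factorizes over the cubes, so the $\xi_j$ remain independent. Both link functions satisfy $0\le(-\log F)''\le1$ and $1-F(t)=F(-t)$. Hence, for $u$ in the core of a cube that is not heavy, the conditional law of $f(u)/\delta$ satisfies the hypothesis of (16).

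Revealing $\bar f$ can only decrease the Bayes risk. Integrate (16) over these cores, take expectations, and sum over the grids. This gives
$$\mathbb E\,|\{|f|\le\delta\}\setminus B|\le2^dC_\eta\,\mathcal E_n+C\eta\delta.\tag{17}$$
If the left side is at least $c\delta$, then a small fixed $\eta$ yields $\mathcal E_n\ge c\delta$.

For $\nu\le1$, the left side of (17) is at least $c\delta-n_{\mathrm{hv}}\ell^d$.

For $\nu>1$, consider the event $\|f-\sin2\pi u_1\|_{C^1}\le1/10$. It has positive probability, because the support of a centered Gaussian measure contains its reproducing kernel Hilbert space [12]. On this event, every line parallel to the first axis meets $\{|f|\le\delta\}$ in length between $c\delta$ and $C\delta$. The left side of (17) is therefore at least $c\delta(1-Cn_{\mathrm{hv}}\ell^{d-1})$.

In both cases it suffices that $n_{\mathrm{hv}}\le c\ell^{s-d}$, that is, $n\delta^m\le c$. Taking $\delta\asymp n^{-1/m}$ with a small constant proves (a).

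If the queries are independent of $f$, then so is $B$. The left side of (17) is then at least $c\delta(1-n_{\mathrm{hv}}\ell^d)$. For noisy labels it now suffices that $n\delta^{2+d/\nu}\le c$, which proves (c).

**Part (b).** Condition on the internal randomness of the policy. Let $x_1,\dots,x_n$ be the queries made when every label is $0$, and let $\hat S$ be the set then predicted positive. This history occurs on the event
$$A=\{\max_if(x_i)\le0\}.$$
Let $c_0=\mathbb P(\max f<0)$, which is positive because of the constant mode. The event $\{\max f<0\}$ is contained in $A$, and on it all of $\hat S$ is misclassified. So the risk is at least
$$c_0|\hat S|+\mathbb E\big[|\{f>0\}\setminus\hat S|;\,A\big]\ge c_0\,\mathbb E\big[|\{f>0\}|;\,A\big].\tag{18}$$

Since $\nu>2$, there is a constant $K_0$ such that, with probability at least $3/4$, both $|f_0|$ and the operator norm of its Hessian are at most $K_0$ everywhere. For such a function, a gradient step shows that
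$$|\nabla f_0(x)|^2\le2K_0\big(\max f_0-f_0(x)\big).$$
The gradient has a bounded density. So the probability that these bounds hold and that $f_0(x_i)>\max f_0-t$ for some $i$ is at most $Cnt^{d/2}$. Choose $t=cn^{-2/d}$ so that this is at most $1/4$.

With probability at least $1/2$, the function $f_0$ then obeys the bounds above and satisfies $\max_if_0(x_i)\le\max f_0-t$. Given such an $f_0$, the independent constant mode places $\max f$ in $[t/2,t]$ with probability at least $ct$. When this happens, $A$ holds and $f$ is positive on an open ball of radius $\sqrt{t/K_0}$ around its maximizer. By (18),
$$\mathcal E_n\ge c\,t^{1+d/2}\ge c\,n^{-1-2/d}.$$
∎
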